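# Flow Scheduling in Random Networks: The Price of Anarchy and the Exact Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We schedule $\kappa n/\ln n$ unit flows with independent uniform terminals on a random $\Delta$-regular graph with $n$ vertices, where $\kappa>0$ and $\Delta\ge3$ are fixed. All edges have the same cost function, and each user pays the extra cost it causes. For the cost $f^d$, with $d$ fixed and sufficiently large, we prove that the Price of Anarchy is $(\Theta(d/\ln d))^d$ with high probability. Up to the constant in the base, a typical network is therefore as bad as the worst one. We also determine the optimum. For quadratic and cubic costs with nonnegative coefficients, the optimal cost per vertex converges to a limit given by a variational formula in Hermite polynomials. For other nondecreasing costs of order $f^d$, $d>1$, the formula is a lower bound, and it is exact except possibly inside intervals on which it is affine in $\kappa$. Both results rest on one theorem, which turns a large family of local routing patterns into a schedule for the given terminals.

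***Keywords:*** *Flow Scheduling, Price of Anarchy, Random Regular Graph, Hermite Polynomial*

## I. INTRODUCTION

Many users share a network. Each sends one unit of flow along a single path, and the cost of an edge grows with its load. Yang, Liu and Zhao [1] proposed a distributed virtual game for minimizing the total cost. Each user is charged its marginal cost, and users reroute in turn until a Nash Equilibrium Point is reached. Their learning algorithm then regards any such point as a success.

The value of this approach depends on how far an equilibrium can be from the optimum. For polynomial costs of degree $d$ with nonnegative coefficients, [1] states a bound of the form $d^{O(d)}$, while its simulated ratios cluster near 1. One may hope that bad equilibria occur only in specially built networks. To decide this, we must understand both the equilibria and the optimum of a typical network.

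We do so for random regular graphs with random terminals, at the traffic level where the average edge load is constant.

In the first half of the paper we show that the hope fails. For the cost $f^d$ with $d$ large, almost every instance has an exact equilibrium that costs at least $(ad/\ln d)^d$ times the optimum, where $a=a(\Delta,\kappa)>0$. No instance at all exceeds $(5d/\ln d)^d$ (Theorem 2).

In the second half we compute the optimum (Theorem 3). The formula holds at every traffic level $\kappa$ for quadratic and cubic costs with nonnegative coefficients. For other costs of superlinear polynomial order, it holds under a condition on $\kappa$.

### A. Background of the Price of Anarchy

Worst-case bounds for atomic routing with polynomial costs were obtained in [2] and made exact in [3], where the scale $d/\ln d$ appears. The worst case under marginal cost prices is computed in [4]. The lower bounds in these works use designed instances.

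On a fixed network with polynomial costs, the Price of Anarchy tends to 1 in heavy traffic under mild conditions [5], [6]. For divisible traffic on a random lattice, see [7]. We know of no earlier result on its order of growth for unsplittable flows in sparse random networks.

### B. Routing in Random Networks

Frieze and Zhao [8] showed that order $n/\ln n$ pairs can be joined by edge-disjoint paths in random regular graphs of sufficiently large degree. Convex routing costs have been studied by nonrigorous methods of statistical physics [9], [10]. Message passing indicates a transition for edge-disjoint paths at the scale $n/\ln n$ [11]. The work closest to our model is that of Harfouche, Piccioli and Zdeborová [12], who compare algorithms numerically on random regular graphs at this scale.

Several of our tools have earlier sources:

- Comparing the number of network states with the number of demands is Shannon's argument [13].
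- Converting entropy into a sequential coupling is due to Marton [14].
- Our growth process resembles pegging [15].
- Our bad equilibria resemble the frozen solutions of random constraint problems [16].
- Bounding a second moment through a multiplicative norm follows [17]. Multiplicativity for nonnegative tensors appears in [18].
- The cluster flips of Appendix D are in the spirit of [19].

## II. SYSTEM MODEL

### A. Cost Modeling

Fix $\Delta\ge3$ and $\kappa>0$. Let $G=(V,E)$ be a uniformly random $\Delta$-regular graph on $n$ vertices. There are $K=\lfloor\kappa n/\ln n\rfloor$ users, whose terminals $s_k,t_k$ are independent uniform vertices. A *schedule* gives user $k$ a path from $s_k$ to $t_k$. If $f_e$ paths use edge $e$, the total cost is
$$C(f)=\sum_{e\in E}c(f_e).$$
We write OPT for its minimum. Throughout, $c$ is nondecreasing, $c(0)=0$, and $c(j)=\Theta(j^d)$ for $j\ge1$, for some $d>1$. When link costs fluctuate as in [1], $c$ is their expectation.

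### B. Incentive

A user pays the amount by which $C$ would fall if its flow were withdrawn. Thus a schedule is a Nash Equilibrium Point exactly when no single user can lower $C$ by changing its path.

**Definition 1:** The **Price of Anarchy** (PoA) of an instance is the largest cost of a Nash Equilibrium Point divided by OPT.

### C. Properties of the Random Network

All limits are for $n\to\infty$ with the other parameters fixed. "W.h.p." means with probability tending to 1, and $O_P(n)$ means $n$ times a tight random variable.

We work in the pairing model, in which each vertex has $\Delta$ half-edges and all half-edges are matched uniformly at random. Statements that hold w.h.p. there also hold for simple regular graphs [20]. The following standard properties hold w.h.p. The first follows from [21], and the others are first-moment bounds.

- **(P1)** The nontrivial eigenvalues of the lazy random walk are at most a constant $\lambda<1$.
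- **(P2)** At most $\sqrt n$ edges lie on *short* cycles, meaning cycles of length at most $\gamma\ln n$, where $\gamma=1/(3\ln\Delta)$.
- **(P3)** For each fixed $\zeta>0$ there is $a_\zeta>0$ such that any $t\le a_\zeta n$ vertices span at most $(1+\zeta)t$ edges.

By (P1), we may couple each pair $(s_k,t_k)$ with the ends of a stationary lazy walk of length $O(\ln n)$, independently for different users, with error probability $O(n^{-2})$. Erasing loops gives the user's *default path*. It contains any given edge with probability $O(\ln n/n)$.

Finally, a sum $S$ of independent indicators with mean $\mu$ satisfies, for each integer $p\ge1$,
$$\mathbb ES^p\le C_p(\mu+\mu^p).\tag{1}$$

## III. FROM LOCAL PATTERNS TO SCHEDULES

### A. Weaves

We first describe traffic without saying whose it is.

**Definition 2:** Given loads $f$, put $f_e$ numbered *slots* on edge $e$. Each slot has one end on each half-edge of $e$. A **weave** consists of $f$ and a partial matching of the slot ends. Each matched pair, called a *link*, must lie at one vertex and on two different half-edges. Unmatched ends are *loose*. The **mass** of the weave is $\prod_e1/f_e!$. A weave is **$B$-tame** if all loads are at most $B$ and at most $n^{3/4}$ ends are loose.

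Slots and links join up into nonbacktracking walks, open or closed, which we call *strands*.

### B. Growing the Network

Fix $B$ and put
$$\ell=\lceil(\ln n)^{1/4}\rceil,\qquad q=\lceil B\Delta n/\ell\rceil,\qquad n_0=n-4q.$$
Start from a random pairing $G_0$ on a set $V_0$ of $n_0$ vertices, and repeat the following $2q$ times.

1. Add a *gadget*, consisting of two new vertices $u,v$ joined by an edge.
2. Do the following $\Delta-1$ times. Pick a uniform half-edge $a$ of an older vertex, and replace the edge $ab$ containing it by the edges $au$ and $vb$.

**Lemma 1:** Up to relabeling, the resulting graph $G$ is within total variation distance $o(1)$ of the pairing model.

**Proof:** A uniform matching on $N$ points can be extended to a uniform matching with two more points $x,y$ as follows. With probability $1/(N+1)$, pair $x$ with $y$. Otherwise pick a uniform old point $a$ and replace $ab$ by $ax,yb$.

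So, up to an error $O(1/n)$, adding a gadget to a uniform pairing gives a uniform pairing conditioned on one specified non-loop edge. After a random relabeling, this is the uniform law biased by the number of non-loop edges. The expected number of loops is $O(1)$, so the bias is another error $O(1/n)$. The errors sum to $O(q/n)$. ∎

### C. The Scheduling Theorem

**Definition 3:** Let $G_0$ satisfy (P2), and take a $B$-tame weave on it. Delete all slots on edges that lie on short cycles. By a fixed rule, orient each remaining strand and cut it into as few *segments* of length at most $\ell$ as possible. The multiset of these directed paths, without slot numbers, is the **kit** of the weave.

**Lemma 2:** A kit has at most $B\Delta n/\ell$ segments. The $B$-tame weaves with a given kit have total mass at most $e^{o(n)}$.

**Proof:** There are $O(n^{3/4})$ open strands. Closed strands are longer than $\gamma\ln n_0$, so there are $O(n/\ln n)$ of them. The total length is at most $B\Delta n/2$, which gives the first claim.

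To recover a weave from its kit, assign slots to the traversals, link the segment ends, and restore the deleted slots with their links. There are at most $e^{O(q+\sqrt n)}\prod_ef_e!$ choices, where $f$ is the load of the kit. ∎

**Theorem 1:** Fix integers $B,p\ge1$ and a number $s>\kappa$. Let $\mathcal W$ be a family of $B$-tame weaves on $G_0$, chosen independently of the gadget picks and the terminals. Suppose that w.h.p. it has at least $e^{sn}$ distinct kits.

Then w.h.p. there are a weave $\omega\in\mathcal W$, walks $W_k$ from $s_k$ to $t_k$ in $G$, and a set $X$ of $o(n)$ vertices containing the terminals and $V\setminus V_0$, with the following properties. Call an edge *exceptional* if both its ends are in $X$, and *ordinary* otherwise.

1. Each ordinary edge is an edge of $G_0$, and its traversals correspond bijectively to its slots in $\omega$. At every vertex outside $X$, the walks follow the links of $\omega$ and no walk passes twice.
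2. If $f_e$ counts traversals, then $\sum_{e\text{ exceptional}}f_e^p=o(n)$.
3. Each walk has at most $B\Delta n/K$ ordinary edges.

The proof is in Appendix A. The idea is to hand out the segments of a random kit to the users at random. This serves the users if the terminals and the gadgets happen to lie at certain places. We show that the list of these places has almost full entropy. Short random walks then move it onto a uniform list, which we take to be the true one.

## IV. PRICE OF ANARCHY

### A. A Typical Network Has Bad Equilibria

**Theorem 2:** For every $\Delta\ge3$ and $\kappa>0$ there are $a>0$ and $d_0$ such that the following holds. If $d\ge d_0$ is fixed and $c(j)=j^d$, then w.h.p.
$$\Big(\frac{a\,d}{\ln d}\Big)^d\le \mathrm{PoA}\le\Big(\frac{5d}{\ln d}\Big)^d .$$
The upper bound holds for every graph and every choice of connected terminal pairs.

The upper bound is a routine calculation in the style of [2], [3]. The new statement is the lower bound. Both are proved in Appendix B.

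For the lower bound, Theorem 1 gives the users long routes that load almost every edge exactly $B\approx d/(4\ln d)$ times. One more unit on an edge is then very expensive. Users who move must therefore run mostly along strands vacated by other movers. If many users moved, their old and new routes would form many cycles that rarely leave the strands. We show that the weave can be chosen to have few such cycles. The virtual game must then stop at an exact equilibrium before it has removed much of the cost.

### B. Meaning for the Unknown Model

The regret in [1] counts the time slots spent outside equilibrium. By Theorem 2, a slot can contribute no regret and still cost $(ad/\ln d)^d$ times the optimum, even in a typical network. The theorem concerns the worst equilibrium. It does not say which equilibrium the game reaches from an empty network.

## V. THE OPTIMUM POINT

### A. The Formula

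Let $g$ be a standard Gaussian variable and let $He_j$ be the monic Hermite polynomials $1,\ x,\ x^2-1,\dots$ For $\beta>0$, put $w_j=e^{-\beta c(j)}$ and define
$$\phi(\beta)=\ln\sup_{\theta}\ \mathbb E\Big(\sum_{j\ge0}\theta_j\sqrt{w_j/j!}\;He_j(g)\Big)^{\Delta},\qquad \Gamma(\kappa)=\sup_{\beta>0}\frac{\kappa-\phi(\beta)}{\beta}.\tag{2}$$
Here $\theta$ ranges over finitely supported real sequences with $\sum_j\theta_j^2=1$.

**Theorem 3:** For every $\epsilon>0$, w.h.p. $\mathrm{OPT}\ge(\Gamma(\kappa)-\epsilon)n$. Moreover,
$$\mathrm{OPT}/n\to\Gamma(\kappa)\quad\text{in probability}$$
in each of the following cases:

- (a) $c$ is a polynomial of degree 2 or 3 with nonnegative coefficients, and $\kappa>0$ is arbitrary.
- (b) $c$ is any cost allowed in Section II.A, and $\kappa$ is not interior to an interval on which $\Gamma$ is affine.

As a check, put the linear cost $c(j)=j$ into (2). Nelson's hypercontractive inequality [22] gives $\phi(\beta)=0$ for $\beta\ge\ln(\Delta-1)$, and exponential test functions give $\phi(\beta)=\infty$ otherwise. Hence $\Gamma(\kappa)=\kappa/\ln(\Delta-1)$, which corresponds to the familiar distance $\log_{\Delta-1}n$.

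### B. Counting Weaves

The *$\beta$-weight* of a weave is its mass times $e^{-\beta C(f)}$.

**Lemma 3:** The function $\phi$ is finite and convex. It tends to $\infty$ as $\beta\to0$ and to $0$ as $\beta\to\infty$. For all $\beta,\epsilon>0$ there is $B$ such that w.h.p.:

- (a) The weaves with loads at most $K$ and at most $2K$ loose ends have total $\beta$-weight at most $e^{(\phi(\beta)+\epsilon)n}$.
- (b) The weaves with loads at most $B$ and at most $n^{2/3}$ loose ends have total $\beta$-weight at least $e^{(\phi(\beta)-\epsilon)n}$.

We must also locate the cost of the weaves that carry this weight. Let $u_-\le u_+$ be the negatives of the one-sided derivatives of $\phi$ at $\beta$.

**Lemma 4:** Let $u\in\{u_-,u_+\}$. For the costs of Theorem 3(a), allow any $u\in[u_-,u_+]$. For each $\epsilon>0$ there is $B$ such that w.h.p. the weaves with loads at most $B$, with $O(n^{2/3})$ loose ends, and with cost within $\epsilon n$ of $un$ have total $\beta$-weight at least $e^{(\phi(\beta)-\epsilon)n}$.

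Lemma 3 shows that schedules of cost below $(\Gamma(\kappa)-\epsilon)n$ are too few to serve most demands. Lemma 4 supplies the family needed in Theorem 1. The proofs are in Appendices C–E.

## VI. CONCLUSIONS

For steep polynomial costs, a random topology does not protect marginal cost pricing from bad equilibria. The optimum, on the other hand, obeys a counting formula, which we proved at every traffic level $\kappa$ for quadratic and cubic costs with nonnegative coefficients. Both proofs establish existence and give no efficient algorithm. We have not determined whether the restriction in Theorem 3(b) is needed, or what cost the virtual game reaches from an empty network.

## APPENDIX A: PROOF OF THEOREM 1

Condition on $G_0$ satisfying (P1) and (P2), and on a family $\mathcal W$ with at least $e^{sn}$ kits.

**Step 1: Arranging the segments in rows.** There are $e^{o(n)}$ multisets of at most $q$ vertices. So some $e^{sn-o(n)}$ kits share their multiset of starting vertices. Write these kits as tuples $x=(x_1,\dots,x_m)$ in which the start of $x_j$ does not depend on $x$. Each coordinate takes at most $D=\Delta^{\ell+1}$ values.

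Let $P$ be the uniform law on these tuples, and put $I_j(x)=-\ln P(x_j\mid x_{<j})$. Then $\sum_jI_j\ge sn-o(n)$. For every $S\subseteq[m]$,
$$\mathbb E\Big[P(x_S)\,e^{\sum_{j\in S}I_j}\Big]=\sum_xP(x_S)\prod_{j\notin S}P(x_j\mid x_{<j})\le1 .$$
The inequality follows by fixing $x_S$ and summing out the other coordinates from last to first.

Also $\mathbb E\exp\sum_j(I_j-\ln D)_+\le2^m$, because each factor has conditional mean at most 2. By Markov's inequality, at least half of the tuples satisfy both $\sum_j(I_j-\ln D)_+\le m+2$ and
$$P(x_S)\le2^{m+2}e^{-\sum_{j\in S}I_j(x)}\quad\text{for all }S.\tag{3}$$

For such a tuple, define the *level* $b_j=\lfloor\min(I_j,\ln D)\rfloor$. The levels sum to at least $sn-o(n)$. There are $O(\ell)$ possible levels, and each segment meets $O(\ell)$ others. We can therefore color $[m]$ with $O(\ell^2)$ colors so that segments of one color are vertex-disjoint and have equal levels.

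There are $\ell^{O(m)}=e^{o(n)}$ choices of levels and colors. Fix the most frequent choice, and let $\mathcal Y$ be the set of tuples that share it. Then $P(\mathcal Y)\ge e^{-o(n)}$.

Split each color class into *rows* of $K$ indices and discard the remainder. The discarded segments have total length and total level $O(\ell^3K)=o(n)$. Let $r$ be the number of rows. Since $s>\kappa$, the levels of the $r$ rows, counted once per row, sum to at least $\ln n$. By Lemma 2,
$$r\ell\le B\Delta n/K.\tag{4}$$

Take independent uniform $x,x'\in\mathcal Y$. Let $z$ be the minimum, over the rows, of the number of indices $j$ in the row with $x_j=x'_j$. Apply (3) to the at most $2^m$ sets having $t$ indices in each row. This gives $\Pr(z\ge t)\le e^{o(n)}n^{-t}$, and hence
$$\mathbb EK^z\le e^{o(n)}.\tag{5}$$

**Step 2: The list of segment ends has almost full entropy.** Identify each row with $[K]$. Choose $x\in\mathcal Y$ and permutations $\rho_1,\dots,\rho_r,\pi_1,\dots,\pi_{r-1}$ of $[K]$, uniformly and independently. Put $\pi_0=\pi_r=\mathrm{id}$.

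User $k$ receives segment $\rho_i(k)$ of row $i$. It will pass from row $i$ to row $i+1$ through a shortcut numbered $(i,\pi_i(k))$.

Put $\alpha_i=\rho_i\pi_{i-1}^{-1}$ and $\eta_i=\rho_i\pi_i^{-1}$. Let $Y^{\rm in}_{i,j}$ be the start of segment $\alpha_i(j)$ of row $i$, and let $Y^{\rm out}_{i,j}$ be the end of segment $\eta_i(j)$. These form a list $Y$ of $M=2rK\le2q$ vertices. We claim that its entropy satisfies
$$H(Y)\ge M\ln n_0-o(n).\tag{6}$$

Let primes denote an independent copy. If $Y=Y'$, then each row has the same set of ends in $x$ and in $x'$. So there is a unique permutation $\tau_i$ such that, in row $i$, segment $j$ of $x$ and segment $\tau_i(j)$ of $x'$ end at the same vertex. Moreover $\alpha'_i=\alpha_i$ and $\eta'_i=\tau_i\eta_i$.

These equations determine all $2r-1$ primed permutations. Since $(\eta_r'^{-1}\alpha'_r)\cdots(\eta_1'^{-1}\alpha'_1)=\mathrm{id}$, they also force
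$$\big(\pi_r\rho_r^{-1}\tau_r^{-1}\rho_r\pi_{r-1}^{-1}\big)\cdots\big(\pi_1\rho_1^{-1}\tau_1^{-1}\rho_1\pi_0^{-1}\big)=\mathrm{id}.$$
Fix $x$, $x'$ and all unprimed permutations except one $\rho_i$. The equation then prescribes $\rho_i^{-1}\tau_i^{-1}\rho_i$. It has at most $K^{\mathrm{cyc}(\tau_i)}$ solutions, where cyc counts cycles, because a conjugating map is determined by the image of one point from each cycle.

Consider a cycle $J$ of $\tau_i$ with $2\ell|J|\le\gamma\ln n_0$. Segments avoid all edges on short cycles, so the union of the segments $x_j,x'_j$ with $j\in J$ is a forest. The two families consist of vertex-disjoint directed paths with the same starts and the same set of ends. A flow on a forest is determined by its divergence, so $x_j=x'_j$ for all $j\in J$.

For the row that attains $z$, this gives $\mathrm{cyc}(\tau_i)\le z+O(K\ell/\ln n)$. By (5),
$$\Pr(Y=Y')\le K!^{-2r}e^{o(n)}\le n_0^{-M}e^{o(n)} .$$
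The last step uses $M\ln\ln n=o(n)$. Since $H(Y)\ge-\ln\Pr(Y=Y')$, (6) follows.

**Step 3: Moving the list to a uniform one.** Enumerate the list as $Y_1,\dots,Y_M$. Let $\mu_j$ be the law of $Y_j$ given $Y_{<j}$, and put $L_j=\lceil\ln(n_0\mu_j(Y_j))\rceil_+$. Since $\mathbb E[1/(n_0\mu_j(Y_j))]\le1$, the negative part of this logarithm has mean at most 1. So (6) gives $\mathbb E\sum_jL_j=o(n)$.

Choose an integer $A_0$ with $\lambda^{A_0}\le e^{-3}$. From each $Y_j$ run an independent lazy walk in $G_0$ for
$$T_j=A_0(L_j+\lceil\ln\ln n\rceil)$$
steps. Let $Z_j$ be its endpoint, and call its loop erasure a *connector*. W.h.p. $\sum_jT_j=o(n)$.

The part of $\mu_j$ on which $L_j=t$ has density at most $e^t$ with respect to the uniform law. After the walk, its $L^1$ distance from a multiple of the uniform law is at most $e^{-2t}(\ln n)^{-3}$.

Summing over $t$, the law of $Z_j$ given $(Y_{<j},Z_{<j})$ is within total variation distance $(\ln n)^{-3}$ of uniform. Coupling one coordinate at a time, we obtain a uniform $U\in V_0^M$ with
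$$\mathbb E\,\#\{j:U_j\ne Z_j\}\le M(\ln n)^{-3}=o(K).\tag{7}$$

We next bound the number $\chi_e$ of connectors on $e$. Condition on $Y$ with $\sum_jT_j=o(n)$. Let $\nu_t(v)$ count the indices $j$ with $Y_j=v$ and $T_j>t$, so that $\nu_t\le B\Delta$. Let $\bar\nu_t$ be its average and $\mathsf P$ the transition matrix. For any fixed $p'\ge2$,
$$\|\mathsf P^t\nu_t-\bar\nu_t\|_{p'}^{p'}\le(B\Delta)^{p'-2}\lambda^{2t}\|\nu_t\|_2^2=O(\lambda^{2t}M).$$
Also $\sum_t\bar\nu_t=o(1)$. Hence $h=\sum_t\mathsf P^t\nu_t$ satisfies $\|h\|_{p'}^{p'}=o(n)$.

For $e=uv$, the variable $\chi_e$ is a sum of independent indicators with mean at most $h(u)+h(v)$. By (1), $\sum_e\chi_e^{p'}=O_P(n)$ for every fixed integer $p'$.

**Step 4: Building the walks.** Suppose that the first two picks of a gadget lie at vertices of $V_0$. The gadget then joins these two vertices, and we call the pair a *shortcut*. W.h.p. there are at least $q$ shortcuts, and they are independent uniform pairs in $V_0^2$.

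Replace any terminal outside $V_0$ by a uniform stand-in from $V_0$. The terminals and the first $(r-1)K$ shortcuts now form a uniform list. We may therefore take this list to be $U$, with
$$(s_k,t_k)=(U^{\rm in}_{1,k},U^{\rm out}_{r,k}),\qquad\text{shortcut }(i,j)=(U^{\rm out}_{i,j},U^{\rm in}_{i+1,j}).$$

Call a user *bad* in any of three cases: it has a stand-in terminal, one of its $2r$ coordinates has $U_j\ne Z_j$, or two of its segments meet. There are $O(m\ell)$ pairs of segments that meet. Each pair goes to a common user with probability at most $1/K$. Together with (7), this shows that w.h.p. $o(K)$ users are bad.

Bad users take their default paths in $G$. For every other user, the segments, connectors and shortcuts concatenate to a walk from $s_k$ to $t_k$ in $G_0$ with the shortcuts added.

It remains to carry these walks into $G$. Form an auxiliary graph whose nodes are the gadgets and the edges of $G_0$. Each half-edge belongs to one node. Join each gadget to the nodes that own its picks, and call the components *clusters*.

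By induction on the growth process, the two halves of any edge of $G$ lie in one cluster. Likewise, each edge of $G_0$ and each shortcut can be replaced by a path of $G$ within its cluster. An edge of $G_0$ that forms a cluster by itself is unchanged. A cluster with $j\ge1$ gadgets has $O(j)$ edges and shortcuts.

Call two gadgets adjacent if one picks the other or both pick the same edge of $G_0$. The picks are independent, and each hits a given node with probability $O(1/n)$. So a given tree on $j$ gadgets is present with probability at most $(C_1/n)^{j-1}$, for a constant $C_1$. There are at most $(2eq)^j$ such trees. Since $q=o(n)$, we get $\mathbb E\sum_{\rm clusters}j^{p'}=O(q)$ for every fixed $p'$.

The load on an edge of $G$ is at most the total load in its cluster before replacement. Write $f_b$ for the loads before replacement. By Cauchy–Schwarz, the clusters with gadgets contribute at most a constant times
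$$\Big(\sum_{\rm clusters}j^{2p'+1}\Big)^{1/2}\Big(\sum_bf_b^{2p'}\Big)^{1/2}=O_P(n)$$
to $\sum_ef_e^{p'}$. By (1), the default paths of all users also contribute $O_P(n)$. Thus the final loads satisfy $\sum_ef_e^{2p}=O_P(n)$.

Let $X$ contain the following vertices:

- the terminals, the vertices outside $V_0$, and all ends of segments;
- all vertices of connectors, unused segments and used default paths;
- the ends of all edges of $G_0$ that lie on short cycles or in clusters with gadgets.

W.h.p. $|X|=o(n)$. Property 1 holds by construction, property 2 follows from Cauchy–Schwarz, and property 3 follows from (4). ∎

## APPENDIX B: PROOF OF THEOREM 2

Write $\nabla(j)=(j+1)^d-j^d$. Comparing the integrals of $x^{d-1}$ over adjacent unit intervals gives, for $j\ge2$,
$$(1+1/j)^{d-1}\le\nabla(j)/\nabla(j-1)\le e^{d/(j-1)}.\tag{8}$$

**Upper bound.** Let $f$ be an equilibrium and $f^*$ an optimum. No user prefers its path in the optimum, so
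$$\sum_ef_e\nabla(f_e-1)\le\sum_ef^*_e\nabla(f_e).$$
Put $T=d/\ln d$ and consider an edge with $f_e^*\ge1$. If $f_e\ge3Tf^*_e$, the ratio in (8) is at most $\sqrt d$. For large $d$ this gives $f^*_e\nabla(f_e)\le\frac12f_e\nabla(f_e-1)$. Otherwise $f^*_e\nabla(f_e)\le d(4Tf_e^*)^d$. Hence, for large $d$,
$$C(f)\le\sum_ef_e\nabla(f_e-1)\le2d(4T)^d\,\mathrm{OPT}\le(5T)^d\,\mathrm{OPT}.$$

The lower bound takes three steps.

**Step 1: Full weaves and parameters.** For even $B$, call a weave *full* if every load is $B$ and no end is loose. A full weave is just a choice of link pattern at each vertex, so it can be chosen without seeing the graph.

Arrange the half-edges at a vertex in a circle, and use $B/2$ links between neighbors. This already gives $(B!/(B/2)!)^\Delta$ patterns. So the full weaves on $n$ vertices have total mass $e^{s_Bn}$, where
$$s_B\ge\frac\Delta2\ln\binom B{B/2}.\tag{9}$$
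Choose an even $B_0$ with $s_{B_0}>\kappa$. Lemma 2 and Theorem 1 with $p\ge d$, followed by loop erasure, give w.h.p.
$$\mathrm{OPT}\le(1+o(1))B_0^d\Delta n/2.\tag{10}$$

Now let $B$ be the largest even integer not exceeding $d/(4\ln d)$. We take $d$, and hence $B$, large in terms of $\Delta$ and $\kappa$. Then $s_B>\kappa+1$, and (8) gives
$$\nabla(B)\ge\Delta B^3\,\nabla(B-1).\tag{11}$$
Put $\zeta=1/(8\Delta B^3)$, and fix $y>0$ with $y\le\min(a_\zeta,1)/(8B\Delta)$. Put
$$A=\frac{16B\Delta}\kappa,\qquad N=\Big\lceil\frac{yK}{15B}\Big\rceil,\qquad\delta=\frac{y\kappa}{100B}.$$

**Step 2: Choosing a rigid weave.** Fix a full weave $\omega$, and suppose that each step of a walk is given a slot number. A *fault* is a passage through a vertex at which the two slot ends are not linked in $\omega$.

Call a cycle *smooth* if it has length at most $A\ln n$ and can be given slot numbers with at most $B^{-1/2}\ln n$ faults. Call $\omega$ *flexible* if $G$ has $N$ smooth cycles, each with a private edge that lies on none of the others. We claim that, in the pairing model,
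$$\Pr(\omega\text{ is flexible})\le n^{-N/2}.\tag{12}$$

Describe each cycle by one half of its private edge, the slot there, its length, the positions of its faults, and the half-edge and slot taken at each fault. For large $B$, the number of descriptions is at most
$$\Delta nB\cdot A\ln n\cdot\big(eA\Delta B^{3/2}\big)^{B^{-1/2}\ln n}\le n^{5/4}.$$
Given $N$ descriptions, trace all the cycles, revealing the pairing as needed and stopping just before each private edge. At most $NA\ln n\le n/4$ edges are revealed.

The private edges must now be $N$ specified, disjoint, unrevealed pairs. This has conditional probability at most $n^{-N}$. Summing over unordered sets of descriptions gives $n^{N/4}/N!\le n^{-N/2}$, which proves (12).

Choose $\lceil e^{(\kappa+2\delta)n}\rceil$ independent uniform full weaves on $V$. Let $\mathcal W$ consist of their patterns on $V_0$. By Lemma 2, two of them have the same kit with probability at most $e^{-s_Bn+o(n)}$. So w.h.p. there are at least $e^{(\kappa+\delta)n}$ distinct kits. Theorem 1, with $p\ge d$, supplies one of the weaves $\omega$ and walks $W_k$. These walks have total length $O(n)$ and $o(n)$ faults.

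For fixed $G$ and $\omega$, there are at most $K!\,e^{o(n)}$ such systems of walks. Indeed, after sorting the walks by starting vertex, there are $e^{o(n)}$ choices for the starts, first steps, lengths and faults. So they serve the random terminals with probability at most
$$K!\,e^{o(n)}n^{-2K}\le e^{-\kappa n+o(n)}.$$

In the pairing model, the probability that some chosen weave is flexible and also serves the terminals in this way is therefore at most
$$e^{(\kappa+2\delta)n}\,n^{-N/2}\,e^{-\kappa n+o(n)}=o(1).$$
This event and the laws of the weaves and terminals are invariant under relabeling. Lemma 1 thus transfers the bound to the grown graph. We conclude that w.h.p. the weave supplied by Theorem 1 is not flexible.

**Step 3: The virtual game stops early.** Let $A_k$ be the set of edges that $W_k$ traverses an odd number of times. W.h.p. $s_k\ne t_k$ for all $k$, and then these are the only vertices of odd degree in $A_k$. Let $f$ be the loads of the sets $A_k$. They equal $B$ on ordinary edges, and $C(f)=B^d\Delta n/2+o(n)$.

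Starting from these sets, repeatedly replace one user's set by a path that strictly lowers the total cost. The process terminates. At the end every set is a path, since otherwise it would properly contain a path between the same terminals. So the final state is a Nash Equilibrium Point.

We claim that fewer than $t=\lfloor yK\rfloor$ users differ from their initial sets at all times. If not, at some time a set $S$ of exactly $t$ users hold paths $P_k\ne A_k$, and the others hold $A_k$. Let $f'$ be the loads at that time.

By Theorem 1, $\sum_{k\in S}|A_k|\le yB\Delta n+o(n)$. The same bound then holds for $\sum_e(B-f'_e)_+$. Convexity and $C(f')\le C(f)$ give
$$\nabla(B)\sum_e(f'_e-B)_+\le\nabla(B-1)\sum_e(B-f'_e)_++o(n).$$
With (11), we obtain
$$\sum_e(f'_e-B)_+\le\frac{yn}{B^2}+o(n),\qquad\sum_{k\in S}(|A_k|+|P_k|)\le3yB\Delta n.\tag{13}$$

Let $H$ be the union of the sets $A_k$ and $P_k$ for $k\in S$. It has at most $4yB\Delta n$ vertices, and only terminals can have degree 1 in it. By (P3), at most $yn/B^2+2K$ of its vertices have degree 3 or more.

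Call a vertex *special* if it has degree 3 or more in $H$, lies in $X$, or touches an edge with $f'_e>B$. At most $4yn/B^2$ vertices are special.

Give each ordinary edge of $\bigcup_{k\in S}A_k$ the slot used by the least $k\in S$ whose set contains it. Give all other edges arbitrary slots.

Consider a nonspecial vertex of $H$. It has exactly two edges in $H$, and both satisfy $f'_e\le B=f_e$. So each of them lies in some $A_k$ with $k\in S$. By parity, they lie in the same such sets. The walk of the least such user passes once through the vertex, so the two slots are linked. Thus cycles in $H$ have faults only at special vertices.

For each $k\in S$, choose a cycle $C_k$ in the nonempty even subgraph $A_k\triangle P_k$. An edge lies on at most $f_e+f'_e$ of these cycles. By (13), the number of incidences between the cycles and the special vertices is at most $5\Delta yn/B$.

For large $B$, it follows that at most $t/4$ of the cycles have more than $B^{-1/2}\ln n$ special vertices. By (13) again, at most $t/4$ are longer than $A\ln n$. The remaining cycles, at least $t/2$ of them, are smooth.

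If one of these remaining cycles has only special vertices, then it is short. By (P2), Cauchy–Schwarz and $\sum_e(f_e+f'_e)^2=O(n)$, only $O(n^{3/4})$ of the cycles are short. Each of the others has an edge $e_k$ with $f_{e_k}+f'_{e_k}\le2B$.

Draw an arc from $k$ to $l\ne k$ when $e_k\in C_l$. All out-degrees are below $2B$, so there is an independent set of size at least $(t/2-o(K))/(4B)\ge N$. Its cycles have private edges. Hence $\omega$ is flexible, a contradiction, and the claim is proved.

The final equilibrium therefore has load at least $B$ on all but $yB\Delta n+o(n)$ edges. Its cost is at least $B^d\Delta n/3$. By (10), $\mathrm{PoA}\ge\frac12(B/B_0)^d$, and $B_0$ does not depend on $d$. ∎

## APPENDIX C: PROOF OF LEMMA 3

Suppose that the half-edges at a vertex have loads $j_1,\dots,j_\Delta$. Count the link patterns at the vertex with a factor $h\in[0,1]$ for each loose end. By Wick's formula and the identity $He_j(g+h)=\sum_i\binom jih^iHe_{j-i}(g)$, the count is $\mathbb E\prod_iHe_{j_i}(g+h)$.

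Define the symmetric nonnegative tensor
$$F^h_{j_1\dots j_\Delta}=\mathbb E\prod_{i=1}^\Delta\sqrt{w_{j_i}/j_i!}\;He_{j_i}(g+h).$$
Write $F^h(\theta)=F^h(\theta,\dots,\theta)$ and $\|F^h\|=\sup_{|\theta|=1}|F^h(\theta)|$. The supremum may be taken over $\theta\ge0$, so $\|F^0\|=e^{\phi(\beta)}$.

With $J=\sum_ij_i$, there are at most $2^J\sqrt{J!}$ patterns, and $J!\le\Delta^J\prod_ij_i!$. So each entry is at most $(2\sqrt\Delta)^J\prod_i\sqrt{w_{j_i}}$. These bounds are summable because $c(j)/j\to\infty$. Dominated convergence now gives the following facts.

- $\phi$ is finite and tends to 0 as $\beta\to\infty$.
- $\|F^h\|\to e^{\phi(\beta)}$ as $h\to0$.
- The norm of $F^0$ restricted to indices at most $B$ tends to $e^{\phi(\beta)}$ as $B\to\infty$.

The function $\phi$ is convex, being a supremum of logarithms of positive sums of exponentials in $\beta$. Taking $\theta$ to be a basis vector gives $\phi(\beta)\ge s_B-\beta\Delta c(B)/2$ for every even $B$. By (9), $\phi(\beta)\to\infty$ as $\beta\to0$.

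Let $F$ be $F^h$ restricted to indices at most $B$. Let $Z$ be the total $\beta$-weight of the weaves with loads at most $B$, with a factor $h$ for each loose end. Then $Z$ is the contraction of $n$ copies of $F$ along the edges of $G$.

For a standard Gaussian vector $\xi\in\mathbb R^{B+1}$, Wick's formula gives
$$\mathbb EZ=\frac{\mathbb E\,F(\xi)^n}{(\Delta n-1)!!}=\prod_{i=0}^{\Delta n/2-1}\frac{B+1+2i}{1+2i}\cdot\int_{|\theta|=1}F(\theta)^n\,d\theta,\tag{14}$$
where $d\theta$ is the uniform probability measure. The product lies between 1 and $\binom{\Delta n/2+B}B$.

**(a)** Take $B=K$ and a small constant $h>0$. The binomial coefficient is $e^{o(n)}$. The weight in question is at most $h^{-2K}Z$, so Markov's inequality proves the claim.

**(b)** Take $h=0$ and a constant $B$ with $\ln\|F\|>\phi(\beta)-\epsilon/2$. The integrand in (14) is nonnegative, because $n$ or $\Delta$ is even. Integrating over a cap of radius $1/n$ around a maximizer gives $\mathbb EZ\ge n^{-O(1)}\|F\|^n$.

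The square $Z^2$ is the contraction of $F\otimes F$. Banach's theorem [23] states that a real symmetric tensor satisfies $|F(x_1,\dots,x_\Delta)|\le\|F\|\prod_i|x_i|$. Let $\Theta$ be a matrix of Frobenius norm 1 with rows $\Theta_j$. Since $F$ is nonnegative,
$$|(F\otimes F)(\Theta)|\le\sum_{j_1,\dots,j_\Delta}F_{j_1\dots j_\Delta}\,|F(\Theta_{j_1},\dots,\Theta_{j_\Delta})|\le\|F\|\sum_{j_1,\dots,j_\Delta}F_{j_1\dots j_\Delta}\prod_i|\Theta_{j_i}|\le\|F\|^2 .$$

So (14), applied in dimension $(B+1)^2$, gives $\mathbb EZ^2\le n^{O(1)}\|F\|^{2n}$. By the Paley–Zygmund inequality, the set of pairings with $Z\ge\mathbb EZ/2$ has probability at least $n^{-O(1)}$.

A *switching* re-pairs the four half-edges of two edges. A function that changes by at most 1 under a switching deviates from its mean by $t$ with probability at most $2e^{-t^2/(\Delta n)}$ [20, Theorem 2.19]. Apply this to the switching distance from the set above. W.h.p., $G$ is within $n^{0.6}$ switchings of some $G'$ in that set.

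In each weave of $G'$, delete the slots on edges absent from $G$. This creates at most $n^{2/3}$ loose ends and does not decrease the weight. The map is at most $e^{o(n)}$-to-one, which proves (b). ∎

## APPENDIX D: PROOF OF LEMMA 4

First suppose that $\phi'(\beta)=-u$ exists. Choose $t\in(0,\beta)$ with $\phi(\beta\mp t)\le\phi(\beta)\pm tu+t\epsilon/2$. Apply Lemma 3(a) at $\beta\mp t$. Among the weaves counted there, those with cost outside $[(u-\epsilon)n,(u+\epsilon)n]$ have $\beta$-weight at most $e^{(\phi(\beta)-t\epsilon/3)n}$ w.h.p. Lemma 3(b), with a smaller error, now proves the claim.

For general $\beta$, approach $\beta$ from either side through points of differentiability. The derivatives converge to $-u_-$ or $-u_+$. On weaves of cost $O(n)$, replacing $\beta$ by $\beta'$ changes weights by a factor $e^{O(|\beta-\beta'|n)}$. This proves the claim for $u_\pm$.

Now let $c(j)=c_1j+c_2j^2+c_3j^3$ with all $c_i\ge0$, and let $u_-<u<u_+$. For $a+b=J$,
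$$w_aw_b=w_JQ^{ab},\qquad Q=e^{\beta(2c_2+3c_3J)}\ge1.$$
Interpolate $x\mapsto Q^x$ in Newton's form at the nodes $i(J-i)$, $0\le i\le J/2$. The divided differences are nonnegative, because all derivatives of $Q^x$ are. Also
$$\prod_{i<k}\big(ab-i(J-i)\big)=\prod_{i<k}(a-i)(b-i),$$
which is $k!$ times the number of $k$-edge matchings between $a$ red and $b$ blue points. Hence there are numbers $\sigma_{k,J}\ge0$ with
$$w_aw_b=\sum_{\text{red–blue matchings }R}\sigma_{|R|,J}.\tag{15}$$

Take a red weave and a blue weave. On each edge, interleave their $a$ and $b$ slots in one of $\binom Ja$ ways. Then choose a red–blue matching of these slots, whose pairs we call *rungs*. Give the resulting object the weight $\prod_e\sigma_{k_e,J_e}/J_e!$, where $k_e$ counts the rungs on $e$.

By (15), summing over interleavings and rungs returns the product of the two $\beta$-weights. The weight of an object does not depend on its colors.

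Define a graph on the slot ends with three kinds of edges:

- the links;
- an edge between the two ends of each slot that is in no rung;
- for each rung and each of its two half-edges, an edge between the two slot ends there.

This graph has maximum degree 2. To *flip* a component, recolor its slots that are in no rung. In addition, for each of its edges of the third kind, exchange the roles of the two ends in the links.

Both ends of every affected link change color, so the result is again a valid object. A flip is an involution. It preserves the weight, the number of loose ends and the vertex sets of the components. Flipping all components exchanges the red and blue loads.

Start with the families already obtained for $u_-$ (red) and $u_+$ (blue), with error $\epsilon'$ and loads at most $B$. Their objects have total weight at least $e^{2(\phi(\beta)-\epsilon')n}$. In each object, delete $O(\sqrt n)$ links so that all components have size $O(\sqrt n)$. Then flip the components one at a time, in the order of their least slot ends.

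Each flip changes the red cost by $O(\sqrt n)$. Stop when the red cost is first within $2\epsilon'n$ of $un$. This happens because that cost moves from near $u_-n$ to near $u_+n$.

The original object can be recovered from the result, the number of flips and the deleted links. So the map is at most $e^{o(n)}$-to-one. Its images have loads at most $2B$ and $O(n^{2/3})$ loose ends.

Sum out the rungs and interleavings, and bound the total blue weight by Lemma 3(a). The red weaves that occur then have total weight at least $e^{(\phi(\beta)-4\epsilon')n}$. Take $\epsilon'=\epsilon/4$. ∎

## APPENDIX E: PROOF OF THEOREM 3

**Lower bound.** W.h.p. $s_k\ne t_k$ for all $k$, so consider only such terminal lists. A schedule with loads $f$ has $\prod_ef_e!$ slot assignments. Each gives a weave with $K$ open strands. The schedule and the assignment are recovered by orienting and labeling these strands.

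By Lemma 3(a), w.h.p. there are at most $2^KK!\,e^{(\phi(\beta)+\beta u+\epsilon)n}$ schedules of cost at most $un$, over all terminal lists together. There are $n^{2K}$ equally likely lists. So, for such $G$,
$$\Pr(\mathrm{OPT}\le un\mid G)\le e^{(\phi(\beta)+\beta u-\kappa+\epsilon+o(1))n}+o(1).$$
If $u<\Gamma(\kappa)$, suitable $\beta$ and $\epsilon$ make the exponent negative.

**Upper bound.** Put $u=\Gamma(\kappa)$. By the limits in Lemma 3, the supremum defining $\Gamma(\kappa)$ is attained at some $\beta>0$. Then $\phi(\beta')+\beta'u\ge\kappa$ for all $\beta'$, with equality at $\beta$. Hence $u\in[u_-,u_+]$.

For every $u'$ in this interval, $\Gamma(\phi(\beta)+\beta u')=u'$. In case (b), $u$ must therefore be an endpoint. So Lemma 4 applies in both cases.

Fix a small $\epsilon>0$ and apply Lemma 4 to $G_0$. W.h.p. the $B$-tame weaves of cost at most $(u+\epsilon)n$ have mass at least $e^{(\kappa-(1+\beta)\epsilon)n-o(n)}$. By Lemma 2, the same bound holds for their number of distinct kits.

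Apply Theorem 1 with $p\ge d$ and with $\kappa-(2+\beta)\epsilon$ in place of $\kappa$. After loop erasure, it routes all but the last $O(\epsilon K)$ users with loads $f$ of cost at most $(u+\epsilon+o(1))n$.

Send the remaining users along their default paths. Given $G$, their loads $\chi_e$ are independent of $f$ and have mean $O(\epsilon)$. Since $c(j)=\Theta(j^d)$,
$$c(f_e+\chi_e)-c(f_e)=O\big(c(f_e)\mathbf 1_{\chi_e>0}+\chi_e^p\big).$$
By (1), the expected extra cost is $O(\epsilon n)$, with a constant independent of $\epsilon$ and $B$. Apply Markov's inequality and let $\epsilon\to0$. ∎
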